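# Asymptotics of approximate Bayesian computation when the fast summary statistics do not identify the parameter

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many statistical models are easy to simulate although their likelihood cannot be evaluated. Approximate Bayesian computation (ABC) handles such models by drawing parameters from the prior and retaining those whose simulated summary statistics fall within a tolerance $\epsilon_n$ of the observed ones. The method originates in population genetics (Tavaré et al., 1997; Pritchard et al., 1999). Sisson et al. (2018) survey its variants and applications.

Frazier et al. (2018) and Li and Fearnhead (2018) showed how the limit of the ABC posterior depends on the size of $\epsilon_n$ relative to the noise in the statistics. Unequal rates of convergence are considered in the arXiv version of the former paper and by Li et al. (2024). The closest work to ours is Lawless et al. (2023), who allow $k_0$ *slow* statistics, with noise much larger than $\epsilon_n$, alongside *fast* statistics, with noise much smaller than $\epsilon_n$. Let $b_{(2)}(\theta)$ be the limit of the fast statistics, where $\theta\in\mathbb R^d$. If $\nabla b_{(2)}(\theta_0)$ has rank $d$, their main theorem gives an asymptotic posterior density proportional to

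$$\Big(1-\epsilon_n^{-2}\|\nabla b_{(2)}(\theta_0)(\theta-\theta_0)\|^2\Big)_+^{k_0/2}.\tag{1}$$

They leave the removal of the rank condition as an open problem. The condition fails whenever fewer than $d$ statistics are fast, and lowering the tolerance can only reduce their number. To our knowledge, existing shape theorems for ABC with summary statistics all rest on a first-order expansion at $\theta_0$. Without the rank condition, such an expansion can give the wrong rate and the wrong shape.

In this work we remove the rank condition. We first prove a total variation approximation of the ABC posterior which requires neither smoothness nor identifiability. We then take statistics with polynomial rates, sufficiently light tails and an *arbitrary* real analytic limit, and find the limit of the posterior and an exact equivalent of the acceptance probability. For $\epsilon_n=n^{-a}$ and all but finitely many exponents $a$, the posterior satisfies

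$$\epsilon_n^{-2}\|b_{(2)}(\theta)-b_{(2)}(\theta_0)\|^2\ \longrightarrow\ \mathrm{Beta}\big(\lambda/2,\ k_0/2+1\big),\tag{2}$$

where $\lambda\in[0,d]$ is rational, and $\lambda=0$ stands for a point mass at zero. Formula (1) corresponds to $\lambda=d$. In general $\lambda$ can be fractional, it depends on the slow rates, and it can jump at tolerances that match the noise level of none of the statistics. At such tolerances (2) can fail. We also give a closed form for the whole posterior when the limit is only $C^1$ and has locally constant ranks.

Resolution of singularities is a classical tool for Laplace integrals (Arnold et al., 1988), and its use for posterior distributions is due to Watanabe (2009). Our $\lambda$ is a multi-rate analogue of twice his learning coefficient. Power-logarithm asymptotics for volumes of subanalytic families go back to Comte et al. (2000). Limit measures built from logarithmic coordinates and polyhedral faces appear in Chambert-Loir and Tschinkel (2010) and Boucksom and Jonsson (2017). Coordinates adapted to a hierarchy of rates are used in minimum distance estimation by Antoine and Renault (2012). We borrow these ideas, and prove what we need from Hironaka's theorem and linear programming.

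Section 2 gives the setting and assumptions, and Section 3 the main theorems. Section 4 treats constant ranks, Section 5 works out examples, and Section 6 discusses limitations. All proofs of theorems are in the appendix.

## 2 Background

The data $y$, of size $n$, are drawn from $P_{\theta_0}$, where $\theta_0\in\Theta\subset\mathbb R^d$. The prior $\Pi$ has density $\pi$, and the summary $\eta$ takes values in $\mathbb R^k$. Accept/reject ABC draws $\theta\sim\Pi$ and $z\sim P_\theta$, and keeps $\theta$ when $\|\eta(z)-\eta(y)\|\le\epsilon_n$ in the Euclidean norm. Accepted draws have law

$$\Pi_{\epsilon_n}(d\theta\mid y)=\alpha_n^{-1}P_\theta\big(\|\eta(z)-\eta(y)\|\le\epsilon_n\big)\,\Pi(d\theta),$$

where $\alpha_n$ is the acceptance probability given $y$.

Fix a measurable map $b:\Theta\to\mathbb R^k$ and rates $1\le v_{n1}\le\dots\le v_{nk}$. Put $D_n=\mathrm{diag}(v_{nj})$ and $Z_n(\theta)=D_n(\eta(z)-b(\theta))$ for $z\sim P_\theta$. As in Lawless et al. (2023), there is $1\le k_0<k$ such that

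$$v_{nj}\epsilon_n\to0\quad(j\le k_0),\qquad v_{nj}\epsilon_n\to\infty\quad(j>k_0).$$

Subscripts $(1)$ and $(2)$ denote the slow and fast parts of a vector, and $D_{n,1},D_{n,2}$ are the corresponding blocks of $D_n$. A statistic that does not converge has $v_{nj}=1$.

The algorithm resolves statistic $j$ at the scale $\sigma_{nj}=\max(\epsilon_n,1/v_{nj})$. With $S_n=\mathrm{diag}(\sigma_{nj})$, define

$$U_n(\theta)=S_n^{-1}\big(b(\theta)-b(\theta_0)\big),\qquad W_n=S_n^{-1}\big(\eta(y)-b(\theta_0)\big),$$

$$V_n(r)=\Pi(\|U_n\|\le r),\qquad V_n=V_n(1/2).$$

Let $L_n\asymp\prod_{j\le k_0}v_{nj}\epsilon_n$ be the volume of $\{m\in\mathbb R^{k_0}:\|D_{n,1}^{-1}m\|\le\epsilon_n\}$. The ABC likelihood equals $L_ng_{n,W_n}(\theta)$, where

$$g_{n,w}(\theta)=L_n^{-1}P_\theta\big(\|\eta(z)-b(\theta_0)-S_nw\|\le\epsilon_n\big).$$

We say that a map $f$ *separates* $\theta_0$ if $\inf_{\|\theta-\theta_0\|\ge\delta}\|f(\theta)-f(\theta_0)\|>0$ for every $\delta>0$.

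**Assumption 1.** $Z_n(\theta_0)=O_P(1)$.

**Assumption 2.** There is a compact $N\subset\Theta$ which, for each $r$, contains $\{\|U_n\|\le r\}$ for large $n$. There is a continuous positive function $\gamma_\theta(m)$ on $N\times\mathbb R^{k_0}$ such that, for all $t\in(0,1]$ and $\delta>0$, uniformly over $\theta\in N$ and bounded $m$,

$$L_n^{-1}P_\theta\big(\|D_{n,1}^{-1}(Z_{n,(1)}-m)\|\le t\epsilon_n\big)\to t^{k_0}\gamma_\theta(m),\tag{3}$$

$$L_n^{-1}P_\theta\big(\|D_{n,1}^{-1}(Z_{n,(1)}-m)\|\le\epsilon_n,\ \|D_{n,2}^{-1}Z_{n,(2)}\|>\delta\epsilon_n\big)\to0.\tag{4}$$

Set $\gamma_\theta=0$ for $\theta\notin N$, and define

$$g_w(\theta,u)=\gamma_\theta(w_{(1)}-u_{(1)})\,\big(1-\|u_{(2)}\|^2\big)_+^{k_0/2}.$$

**Assumption 3.** There is $\kappa>0$ with the following property. For each $M$ there are a constant $C$ and functions $R_n\ge0$ with $\int R_n\,d\Pi=o(V_n)$ such that, for large $n$, all $\theta\in\Theta$ and all $\|w\|\le M$,

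$$g_{n,w}(\theta)\le C(1+\|U_n(\theta)\|)^{-\kappa}+R_n(\theta),\qquad g_w(\theta,U_n(\theta))\le C(1+\|U_n(\theta)\|)^{-\kappa}.$$

The next assumption is used only in Theorems 3.2 and 3.3.

**Assumption 4.** $\Theta$ is a compact convex polytope with non-empty interior, $\pi$ is continuous and positive on $\Theta$, and $b$ is real analytic on a connected open neighbourhood of $\Theta$. The rates are $v_{nj}=n^{a_j}$ with $0\le a_1\le\dots\le a_k$, and $b_j\equiv0$ when $a_j=0$.

The last requirement is a convention, since for $a_j=0$ the function $b_j$ can be absorbed into $Z_{n,j}$. There is no condition on the rank or injectivity of $b$, and $\theta_0$ may lie on the boundary.

**Remark 1.** Assumptions 2 and 3 follow from conditions on the noise alone. Suppose that $\Theta$ is compact and that $Z_{n,(1)}(\theta)$ has a density $p_{n,\theta}(m)$. Suppose that this density converges to a continuous positive $\gamma_\theta(m)$, uniformly over $\theta$ and bounded $m$, and that

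$$\limsup_n\ \sup_{\theta,m}\ p_{n,\theta}(m)\,\mathbb E_\theta\big[(1+\|Z_n\|)^\kappa\mid Z_{n,(1)}=m\big]<\infty.\tag{5}$$

Then both assumptions hold, whatever $b$ is (Lemma 7.2).

**Remark 2.** Lemma 7.2 also derives Assumptions 1–3 from those of Lawless et al. (2023), given local regularity at $\theta_0$ and separation of $\theta_0$ by $b_{(2)}$. Their proof uses this separation, and Section 5.3 shows that it cannot simply be omitted. They state (1) with a general exponent $R/2$, and the same lemma shows that necessarily $R=k_0$.

**Example 1.** Let $z_i=\mu(\theta)+\varsigma(\theta)E_i$, with $E_i$ independent standard exponentials, $\Theta$ compact, and $\varsigma$ continuous and positive. Take $\eta=(\bar z_n,\min_iz_i)$, so that $b=(\mu+\varsigma,\mu)$ and the rates are $(\sqrt n,n)$. Let $n^{-1}\ll\epsilon_n\ll n^{-1/2}$.

With $G=\sum_iE_i$, we have $Z_{n,1}=\varsigma(G-n)/\sqrt n$ and $Z_{n,2}=\varsigma GB$, where $B\sim\mathrm{Beta}(1,n-1)$ is independent of $G$. The density of $(G-n)/\sqrt n$ converges locally uniformly to the standard normal density. It is log-concave with mean zero and variance one, so it has an exponential bound independent of $n$. Moreover $G/n\le1+|Z_{n,1}|/\varsigma$, and $\mathbb E(nB)^\kappa\le\kappa!$ for integer $\kappa$. Hence (5) and Assumptions 1–3 hold for every $\kappa$. When $\theta=(\mu,\varsigma)$, there is one fast statistic for two parameters, and (1) does not apply.

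## 3 Main theorems

The first theorem replaces the rank condition by a bound on the growth of the prior mass:

$$V_n>0\quad\text{and}\quad V_n(r)\le Cr^{\kappa_0}V_n\qquad\text{for all large }n\text{ and all }r\ge1.\tag{6}$$

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold, and that (6) holds with $\kappa_0<\kappa$. Put $G_n(w)=\int g_w(\theta,U_n(\theta))\,\Pi(d\theta)$. Then $G_n(w)\asymp V_n$ uniformly over bounded $w$, we have $\alpha_n=L_nG_n(W_n)(1+o_P(1))$, and*

$$\Big\|\Pi_{\epsilon_n}(d\theta\mid y)-\frac{g_{W_n}(\theta,U_n(\theta))\,\Pi(d\theta)}{G_n(W_n)}\Big\|_{TV}=o_P(1).$$

*Moreover, $\Pi_{\epsilon_n}(\|U_n\|>r_n\mid y)=o_P(1)$ for every $r_n\to\infty$.*

Thus each $b_j(\theta)$ concentrates within its own scale $\sigma_{nj}$. For analytic $b$, condition (6) is automatic for some $\kappa_0$, and the posterior has a limit.

**Theorem 3.2.** *Under Assumption 4 there is $\kappa_0<\infty$, depending only on $\Theta,\theta_0,b,k_0$ and the $a_j$, with the following property. Let $\epsilon_n=n^{-a}$ with $a_{k_0}<a<a_{k_0+1}$, and let Assumptions 1–3 hold with $\kappa>\kappa_0$. Then there are $\Lambda(a)\ge0$, an integer $q\in[0,d-1]$, and a non-random non-zero Radon measure $\nu$ on $\{\theta:b(\theta)=b(\theta_0)\}\times\mathbb R^k$ such that:*

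1. *$V_n\asymp n^{-\Lambda(a)}(\log n)^q$, and*
$$\alpha_n=L_n\,n^{-\Lambda(a)}(\log n)^q\Big(\int g_{W_n}\,d\nu\Big)(1+o_P(1)).$$
2. *The bounded Lipschitz distance between the ABC posterior law of $(\theta,U_n(\theta))$ and the probability measure proportional to*
$$\gamma_\theta(W_{n,(1)}-u_{(1)})\,\big(1-\|u_{(2)}\|^2\big)_+^{k_0/2}\,\nu(d\theta,du)\tag{7}$$
*tends to zero in probability.*

*The function $\Lambda$ is continuous and piecewise affine, with finitely many pieces.*

The proof computes $\Lambda$, $q$ and $\nu$ from finitely many linear programmes. In the logarithmic coordinates used there, the convergence holds in total variation. Although $\nu$ depends on the singularities of $b$, its radial part in the fast directions is described by a single number. Put

$$\rho_n(\theta)=\|b_{(2)}(\theta)-b_{(2)}(\theta_0)\|/\epsilon_n.$$

**Theorem 3.3.** *Under Assumption 4 there is a finite set $\mathcal C$, depending on the same quantities as $\kappa_0$, with the following property. Let $\epsilon_n=n^{-a+o(1)}$ with $a\in(a_{k_0},a_{k_0+1})\setminus\mathcal C$, and let Assumptions 1–3 hold with $\kappa>\kappa_0$. Then $\lambda=\Lambda'(a)$ exists and is a rational number in $[0,d]$. Theorem 3.2 holds with an extra factor $(n^a\epsilon_n)^\lambda$ in both formulas of part 1. Furthermore:*

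1. *If $\lambda>0$, the ABC posterior law of $\rho_n^2$ converges in total variation, in probability, to $\mathrm{Beta}(\lambda/2,k_0/2+1)$. Under (7), $\|u_{(2)}\|$ is then independent of $(\theta,u_{(1)},u_{(2)}/\|u_{(2)}\|)$. If $\lambda=0$, the posterior law of $\rho_n$ converges weakly, in probability, to the point mass at zero.*
2. *For each $s\in(0,1]$, replacing $\epsilon_n$ by $s\epsilon_n$ multiplies the acceptance probability by $s^{k_0+\lambda}+o_P(1)$.*
3. *If $\theta_0$ is interior and $\nabla b_{(2)}(\theta_0)$ has rank less than $d$, then $\lambda<d$.*

By part 2, the accepted distances $\|\eta(z)-\eta(y)\|/\epsilon_n$ are asymptotically $\mathrm{Beta}(k_0+\lambda,1)$. The number $\lambda$ can therefore be read from the output of the algorithm without knowing $b$. Part 3 shows that, at interior points and for these tolerances, the radial law implied by (1) always fails when the rank condition does.

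## 4 Closed form under constant ranks

We now return to arbitrary rates and drop analyticity. Call $j$ a *pivot* if $\nabla b_j(\theta_0)$ is not in the span of $\{\nabla b_i(\theta_0):i>j\}$. Let $\mathcal P$ be the set of pivots and $p=\min\mathcal P$. Put $B_j=\{i:\sigma_{ni}=O(\sigma_{nj})\}$, and write $b_B=(b_i)_{i\in B}$.

**Assumption 5.**

1. The point $\theta_0$ is interior, $\pi$ is continuous and positive at $\theta_0$, $b$ is $C^1$ near $\theta_0$, and $\nabla b(\theta_0)$ has rank $d$.
2. For each $j$, the rank of $\nabla b_{B_j}$ is constant near $\theta_0$, and $\sigma_{ni}/\sigma_{nj}$ converges for $i\in\mathcal P\cap B_j$.
3. The map $b_{B_p}$ separates $\theta_0$, $\sigma_{np}\to0$, and $\sigma_{np}^{\kappa_0}=O(\prod_{i\in\mathcal P}\sigma_{ni})$ for some $\kappa_0<\kappa$.

For analytic $b$, the ranks are locally constant at Lebesgue-almost every $\theta_0$. Define a matrix $A$, with rows $j\le k$ and columns $i\in\mathcal P$, by

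$$A_{ji}=\big[\nabla b(\theta_0)\nabla b_{\mathcal P}(\theta_0)^{-1}\big]_{ji}\,\lim_n\frac{\sigma_{ni}}{\sigma_{nj}}\quad\text{if }i\in B_j,\qquad A_{ji}=0\quad\text{otherwise}.$$

The entry vanishes when one index is slow and the other is fast. Hence $A$ consists of a slow block $A_1$ and a fast block $A_2$.

**Theorem 4.1.** *Under Assumptions 1–3 and 5, the ABC posterior law of $h=(U_{n,i}(\theta))_{i\in\mathcal P}$ is within $o_P(1)$, in total variation, of the law on $\mathbb R^d$ with density proportional to*

$$\gamma_{\theta_0}(W_{n,(1)}-A_1h_{(1)})\,\big(1-\|A_2h_{(2)}\|^2\big)_+^{k_0/2}.$$

The slow and fast coordinates are thus asymptotically independent. In the setting of Remark 2 all pivots are fast, and Assumption 5 holds with $\kappa_0=d$. The same proof with $h=(\theta-\theta_0)/\epsilon_n$ then returns (1).

In Example 1, take $\theta=(\mu,\varsigma)$, an interior $\theta_0$ and a continuous positive prior. Then $A$ is the identity. In the limit, $(\mu-\mu_0)/\epsilon_n$ has the semicircle law on $[-1,1]$, independently of $\sqrt n(\mu+\varsigma-\bar y_n)\sim\mathcal N(0,\varsigma_0^2)$.

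## 5 Worked examples

In the first two examples the prior is uniform on $[-1,1]^2$, $\theta_0=0$, and the statistics are independent with $\eta_j\sim\mathcal N(b_j(\theta),v_{nj}^{-2})$. Slow statistics have rate $n^{1/4}$, fast ones have rate $n$, and $\epsilon_n=n^{-a}$ with $1/4<a<1$. Condition (5) holds for every $\kappa$.

### 5.1 A transition between the noise levels

Let $b=(\theta_1,\theta_2,\theta_1\theta_2)$ and $k_0=2$. By Theorem 3.1 and Lemma 7.6, the posterior density is asymptotically proportional to

$$\phi(W_{n,(1)}-n^{1/4}\theta)\,(1-n^{2a}\theta_1^2\theta_2^2)_+,$$

where $\phi$ is the standard normal density on $\mathbb R^2$. Here $\Lambda(a)=\max(1/2,a)$, and there are three regimes.

- If $a<1/2$, then $h=n^{1/4}\theta$ is asymptotically $\mathcal N(W_{n,(1)},I)$, and $\lambda=0$.
- If $a=1/2$, the limit density of $h$ is proportional to $\phi(W_{n,(1)}-h)(1-h_1^2h_2^2)_+$. The event $\{|h_1h_2|\le s\}$ has probability of order $s\log(1/s)$ as $s\to0$. The limit of $\rho_n^2$ is therefore not a Beta law, so the exceptional set $\mathcal C$ cannot be dispensed with.
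- If $a>1/2$, put $t=-\log|\theta_1|/\log n$ and $u=\theta_1\theta_2/\epsilon_n$. Then $d\theta=\epsilon_n\log n\,dt\,du$ for each sign of $\theta_1$, and $0\le t\le a+\log(1/|u|)/\log n$. By dominated convergence, $t$ becomes uniform on $(1/4,a-1/4)$, independently of $u$, which has density $\frac34(1-u^2)_+$. Here $\lambda=q=1$.

In the last regime the posterior of $\theta_1$ spreads over a continuum of polynomial scales. This happens although $b$ is injective with full-rank gradient. Linearising $b$ would predict the first regime for every $a$.

### 5.2 A fractional exponent

Let $b=(\theta_1,\theta_2,\theta_2+\theta_1^2)$ and $k_0=1$. Then $V_n\asymp\epsilon_n\min(n^{-1/4},\epsilon_n^{1/2})$, so $\Lambda(a)=a+\max(1/4,a/2)$. Thus $\lambda=1$ for $a<1/2$ and $\lambda=3/2$ for $a>1/2$. The limit in (2) changes from $\mathrm{Beta}(1/2,3/2)$ to $\mathrm{Beta}(3/4,3/2)$. The change is caused by the third statistic, whose gradient at $\theta_0$ merely repeats that of the second.

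### 5.3 The tail condition is needed

Take the uniform prior on $[-1,2]$, $\theta_0=0$, $b=(\theta,\theta(\theta-1)^2)$ and $\epsilon_n=n^{-1/2}$. Fix any $\kappa>1$. Let $Z_{n,1}$ have density proportional to $(1+m^2)^{-\kappa/2}$, and let $Z_{n,2}$ be independent and uniform on $[-1,1]$. Take rates $(n^{a_1},n)$ with $0<a_1<1/(4\kappa)$. Assumptions 1–4 hold with this $\kappa$.

Acceptance forces $|\theta|\lesssim n^{-1/2}$ or $|\theta-1|\lesssim n^{-1/4}$. For bounded $W_n$, the first region contributes $O(L_nn^{-1/2})$ to $\alpha_n$. The second contributes at least a multiple of $L_nn^{-1/4-\kappa a_1}$, which is of larger order. The posterior therefore concentrates at the wrong value $\theta=1$, although $b$ is injective and $b_2'(\theta_0)\ne0$. In particular, $\kappa_0$ in Theorem 3.2 cannot be chosen independently of the rates.

## 6 Discussion

When the fast statistics do not identify the parameter, the slow statistics affect the ABC posterior in two ways. They contribute the likelihood factor $\gamma$ in (7), and their rates determine which singularities of the fast statistics carry the mass. The second effect produces the transitions in $\lambda$. Near a non-exceptional tolerance, halving $\epsilon_n$ multiplies the simulation cost by about $2^{k_0+\lambda}$.

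Theorems 3.2 and 3.3 require an analytic limit and polynomial rates, and $\nu$ is explicit only once a resolution of singularities is known. We have not sought the smallest $\kappa_0$. Statistics with $v_{nj}\epsilon_n\asymp1$, other acceptance kernels and regression adjustment are not treated.

## 7 Appendix

### 7.1 Statements of lemmas

Throughout, $n$ is large and constants may change from line to line. Call a deterministic sequence $(w_n)$, possibly indexed by a subsequence, *admissible* if $w_n\to w$ with $w_{(2)}=0$. By Assumption 1, $W_{n,(1)}$ is tight and $W_{n,(2)}=o_P(1)$. By compactness, a sequence of functions that tends to zero along every admissible sequence is $o_P(1)$ when evaluated at $W_n$. We may therefore replace $W_n$ by an admissible sequence in all proofs.

**Lemma 7.1.** *Under Assumption 2, for every admissible $(w_n)$ and every $r$,*

$$\sup_{\|U_n(\theta)\|\le r}\big|g_{n,w_n}(\theta)-g_{w_n}(\theta,U_n(\theta))\big|\to0.$$

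**Lemma 7.2.** *(i) The conditions of Remark 1 imply Assumptions 2 and 3.*

*(ii) Suppose that Assumptions 1–5 of Lawless et al. (2023) hold with a common $\kappa>d$. Suppose also that part 1 of our Assumption 5 holds, that $b_{(2)}$ separates $\theta_0$, and that the function of $\theta$ in their tail bound is bounded near $\theta_0$. Then their exponent $R$ equals $k_0$, and our Assumptions 1–3 hold.*

The remaining lemmas are deterministic and use only Assumption 4. Put $\Delta_0=b_{(2)}-b_{(2)}(\theta_0)$, which is vector valued, and $\Delta_j=b_j-b_j(\theta_0)$ for $1\le j\le k_0$. Let

$$\mathcal J=\{0\le j\le k_0:\Delta_j\not\equiv0\},\qquad\sigma_{n0}=\epsilon_n,\qquad a_0=a.$$

The non-zero blocks of $U_n$ are $\Delta_j/\sigma_{nj}$ for $j\in\mathcal J$, and $a_j>0$ for these $j$. Since $b$ is Lipschitz, $\Theta$ is convex and $\pi$ is bounded below,

$$V_n\gtrsim\epsilon_n^d.\tag{8}$$

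We use multi-index notation, and write $\mathbf 1=(1,\dots,1)$.

**Lemma 7.3.** *There is a finite family of charts $\iota$, each with a continuous map $\varphi:[0,1]^d\to\Theta$, a continuous weight $\chi\ge0$ that is positive exactly on $[0,1)^d$, and a vector $c$ of positive integers, such that for all Borel $H\ge0$,*

$$\int H\,d\Pi=\sum_\iota\int_{[0,1]^d}H(\varphi(x))\,\chi(x)\,x^{c-\mathbf 1}\,dx.$$

*In each chart and for each $j\in\mathcal J$, we have $\Delta_j(\varphi(x))=x^{\beta_j}\psi_j(x)$, where $\beta_j$ has non-negative integer entries and $\psi_j$ is continuous and nowhere zero. If $\beta_0\ne0$, then $\|\psi_0\|$ is constant.*

We usually omit the chart index. Call a chart *live* if $\beta_j\ne0$ for all $j\in\mathcal J$. On any other chart, $\|U_n\circ\varphi\|\to\infty$ uniformly. By (8), a live chart exists.

On a live chart, define linear forms $\ell_j(t)=\beta_j\cdot t$ for $j\in\mathcal J$. For $1\le i\le d$, set $\ell_{-i}(t)=t_i$ and $a_{-i}=0$. Consider the linear programme

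$$\Lambda_\iota(a)=\min\big\{c\cdot t:\ \ell_i(t)\ge a_i\text{ for all }i\in\{-d,\dots,-1\}\cup\mathcal J\big\}.\tag{9}$$

Its solution set $F$ is a non-empty compact face of the feasible polyhedron, of dimension $q_\iota\le d-1$. Let $I$ be the set of constraints that are equalities on all of $F$, and let $T=\bigcap_{i\in I}\ker\ell_i$. As for any face of a polyhedron,

$$\operatorname{aff}F=\{t:\ell_i(t)=a_i\text{ for }i\in I\},$$

and the other constraints are strict on the relative interior of $F$. Taking live charts only, define

$$\Lambda(a)=\min_\iota\Lambda_\iota(a),\qquad q=\max\{q_\iota:\Lambda_\iota(a)=\Lambda(a)\}.$$

A live chart is *dominant* if $\Lambda_\iota(a)=\Lambda(a)$ and $q_\iota=q$.

**Lemma 7.4.** *The function $\Lambda$ is continuous and piecewise affine, with finitely many pieces. There is a finite set $\mathcal C$ such that, for $a\notin\mathcal C$:*

1. *$\lambda=\Lambda'(a)$ exists, is rational, and satisfies $0\le\lambda a\le\Lambda(a)$.*
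2. *Each live chart has a vector $\xi$ such that $\ell_i(\xi)=\mathbb 1_{\{i=0\}}$ for $i\in I$, with $\xi=0$ if $0\notin I$. If $\Lambda_\iota(a)=\Lambda(a)$, then $c\cdot\xi=\lambda$.*

From now on, either $\epsilon_n=n^{-a}$, or $\epsilon_n=n^{-a+o(1)}$ with $a\notin\mathcal C$. Put

$$\tau_n=-\log(n^a\epsilon_n),\qquad K_n=n^{-\Lambda(a)}(\log n)^qe^{-\lambda\tau_n}.$$

When $a\in\mathcal C$ we have $\tau_n=0$, and terms containing $\tau_n$ are omitted.

**Lemma 7.5.** *There are a $\sigma$-finite measure space $(\Omega,d\omega)$, functions $f_n,f\ge0$, and maps $\vartheta_n,\vartheta:\Omega\to\Theta$ and $u:\Omega\to\mathbb R^k$ with the following properties, where $u_n=U_n\circ\vartheta_n$.*

1. *The image of $K_nf_n\,d\omega$ under $\vartheta_n$ is $\Pi$.*
2. *Almost everywhere on $\{f>0\}$, we have $(f_n,\vartheta_n,u_n)\to(f,\vartheta,u)$. Almost everywhere on $\{f=0\}$, we have $f_n\mathbb 1_{\{\|u_n\|\le r\}}\to0$ for each $r$.*
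3. *For each $r$, the functions $f_n\mathbb 1_{\{\|u_n\|\le r\}}$ have a common integrable majorant for large $n$.*
4. *$\int f\,\mathbb 1_{\{\|u\|<1/2\}}\,d\omega>0$.*
5. *If $a\notin\mathcal C$ and $\lambda>0$, then $\|u_{n,(2)}\|=\|u_{(2)}\|$ wherever $f_nf>0$.*

*The objects $\Omega,f,\vartheta,u$ depend on the tolerance only through $a$.*

Define $\nu$ as the image of $f\,d\omega$ under $(\vartheta,u)$. By Fatou's lemma and dominated convergence, $\nu$ is a non-zero Radon measure, $V_n\asymp K_n$, and

$$K_n^{-1}\int H(\theta,U_n(\theta))\,\Pi(d\theta)\to\int H\,d\nu\qquad\text{for all }H\in C_c(\Theta\times\mathbb R^k).\tag{10}$$

**Lemma 7.6.** *Condition (6) holds with some $\kappa_0$ depending only on $\Theta,\theta_0,b,k_0$ and $a_1,\dots,a_k$.*

### 7.2 Proof of Theorem 3.1

By (6), for $r\ge1$,

$$\int_{\|U_n\|>r}(1+\|U_n\|)^{-\kappa}\,d\Pi\le\sum_{i\ge0}(2^ir)^{-\kappa}V_n(2^{i+1}r)\lesssim r^{\kappa_0-\kappa}V_n.\tag{11}$$

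Together with (6) and Assumption 3, this gives $G_n(w)\lesssim V_n$ for bounded $w$. The reverse bound holds because $g_w$ is bounded below on $N\times\{\|u\|\le1/2\}$.

Let $(w_n)$ be admissible. Apply Lemma 7.1 on $\{\|U_n\|\le r\}$, and Assumption 3 with (11) on its complement. This gives

$$\limsup_n\,V_n^{-1}\int\big|g_{n,w_n}(\theta)-g_{w_n}(\theta,U_n(\theta))\big|\,\Pi(d\theta)\le Cr^{\kappa_0-\kappa}.$$

Letting $r\to\infty$ shows that the integral is $o(G_n(w_n))$. The statements on $\alpha_n$ and on total variation follow by normalisation. The concentration statement then follows from (11). ∎

### 7.3 Proof of Theorem 3.2

We treat both kinds of tolerance allowed in Lemma 7.5. Theorem 3.1 applies by Lemma 7.6. For an admissible sequence $w_n\to w$, we claim that

$$f_n\,g_{w_n}(\vartheta_n,u_n)\to f\,g_w(\vartheta,u)\quad\text{in }L^1(d\omega).\tag{12}$$

Let $\phi_r:\mathbb R^k\to[0,1]$ be continuous, equal to one on the ball of radius $r$, and zero outside the ball of radius $2r$. Multiply the two sides of (12) by $\phi_r(u_n)$ and $\phi_r(u)$ respectively. The resulting functions converge in $L^1$ by parts 2 and 3 of Lemma 7.5, because $\vartheta_n\in N$ when $\|u_n\|\le2r$, and $\gamma$ is continuous on $N\times\mathbb R^{k_0}$.

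To control the remainders, use (11) and $V_n\asymp K_n$:

$$\int f_n(1+\|u_n\|)^{-\kappa}\mathbb 1_{\{\|u_n\|>r\}}\,d\omega\le Cr^{\kappa_0-\kappa}.$$

By Fatou's lemma, the same bound holds for $f$ and $u$. Passing to the limit in Assumption 3 gives $g_w(\vartheta,u)\le C(1+\|u\|)^{-\kappa}$ almost everywhere on $\{f>0\}$, uniformly over bounded $w$. Letting $r\to\infty$ proves (12). The same bounds show that $w\mapsto g_w$ is continuous into $L^1(\nu)$, so $w$ and $w_n$ are interchangeable in the limit expressions.

Integrating (12) gives $G_n(w_n)/K_n\to\int g_w\,d\nu$, which is positive by part 4 of Lemma 7.5. This proves part 1.

Let $Q_w$ be the probability measure proportional to $fg_w(\vartheta,u)\,d\omega$. By (12) and Theorem 3.1, the posterior is within $o(1)$, in total variation, of the law of $\vartheta_n$ under $Q_w$. Since $(\vartheta_n,u_n)\to(\vartheta,u)$ almost surely under $Q_w$, part 2 follows.

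Finally, $\sigma_{nj}\to0$ for $j\in\mathcal J$, so convergence of $u_n$ forces $b(\vartheta)=b(\theta_0)$. The assertion on $\Lambda$ is in Lemma 7.4. ∎

### 7.4 Proof of Theorem 3.3

The extension of Theorem 3.2 was proved in Section 7.3. By (8) and $V_n\asymp K_n$, we have $\Lambda(a)\le da$. Lemma 7.4 then shows that $\lambda$ is a rational number in $[0,d]$.

*Part 1.* Fix $s>0$. Replacing $\epsilon_n$ by $s\epsilon_n$ divides $U_{n,(2)}$ by $s$, multiplies $K_n$ by $s^\lambda$, and leaves $\nu$ unchanged. Comparing (10) for the two tolerances gives

$$\int H(\theta,u_{(1)},u_{(2)}/s)\,d\nu=s^\lambda\int H\,d\nu.\tag{13}$$

This identity between Radon measures extends to all Borel $H\ge0$. Consequently,

$$\Psi(s):=\int\gamma_\theta(w_{(1)}-u_{(1)})\,\mathbb 1_{\{\|u_{(2)}\|\le s\}}\,d\nu=s^\lambda\Psi(1).$$

We have $\Psi(1/2)>0$ by part 4 of Lemma 7.5, and $\Psi(1/2)\lesssim\int g_w\,d\nu<\infty$. Under $Q_w$, the law of $\|u_{(2)}\|$ is proportional to $(1-s^2)_+^{k_0/2}\,d\Psi(s)$.

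If $\lambda=0$, this law is the point mass at zero. If $\lambda>0$, it has density proportional to $s^{\lambda-1}(1-s^2)_+^{k_0/2}$, so $\|u_{(2)}\|^2\sim\mathrm{Beta}(\lambda/2,k_0/2+1)$. Inserting in $\Psi$ a bounded non-negative function of $(\theta,u_{(1)},u_{(2)}/\|u_{(2)}\|)$ preserves the scaling identity. This proves independence.

For total variation, note that the normalised densities in (12) converge in $L^1$. By part 5 of Lemma 7.5, $\|u_{n,(2)}\|$ and $\|u_{(2)}\|$ agree wherever both densities are positive. Their laws are therefore within $o(1)$ in total variation, and Theorem 3.1 transfers this to the posterior.

*Part 2.* For $s\le1$, the tolerance $s\epsilon_n$ inherits Assumptions 2 and 3 with the same $\gamma$ and $\kappa$. Indeed, the acceptance event shrinks, $\|U_{n,(2)}\|$ increases, and $L_n$, $V_n$ and $\|U_n\|$ change by bounded factors. In the formula $\alpha_n=L_nK_n(\int g_{W_n}d\nu)(1+o_P(1))$, the integral is unchanged and $L_nK_n$ is multiplied by $s^{k_0+\lambda}$.

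*Part 3.* Let $e$ be a unit vector in the kernel of $\nabla b_{(2)}(\theta_0)$. Consider $\theta=\theta_0+te+\theta'$, where

$$\theta'\perp e,\qquad\|\theta'\|\le\delta\epsilon_n,\qquad|t|\le\delta\min(\epsilon_n^{1/2},\sigma_{nk_0}).$$

Taylor's formula gives $\|\Delta_0(\theta)\|\lesssim\delta\epsilon_n$ and $|\Delta_j(\theta)|\lesssim\delta\sigma_{nj}$ for $1\le j\le k_0$. For a small fixed $\delta$, these points satisfy $\|U_n\|\le1/2$. Hence

$$\lambda a\le\Lambda(a)\le(d-1)a+\max(a/2,a_{k_0})<da.\qquad∎$$

### 7.5 Proof of Theorem 4.1

The map $x=b_{\mathcal P}(\theta)-b_{\mathcal P}(\theta_0)$ is a $C^1$ diffeomorphism from a small neighbourhood $O$ of $\theta_0$ onto an open cube. On $O$, write $b_j-b_j(\theta_0)=\tilde b_j(x)$.

Each $B_j$ has the form $\{j',\dots,k\}$ with $j'\le j$. Thus the gradients indexed by $\mathcal P\cap B_j$ form a basis of the row space of $\nabla b_{B_j}$ at $\theta_0$. By constancy of the rank, they do so throughout $O$. It follows that $\partial_i\tilde b_j\equiv0$ for $i\in\mathcal P\setminus B_j$. With $x_i=\sigma_{ni}h_i$, we obtain

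$$U_{n,j}=\sum_{i\in\mathcal P\cap B_j}\frac{\sigma_{ni}}{\sigma_{nj}}\,h_i\int_0^1\partial_i\tilde b_j(tx)\,dt\ \to\ (Ah)_j,\tag{14}$$

locally uniformly in $h$.

Let $\Sigma_n=\prod_{i\in\mathcal P}\sigma_{ni}$. The image of $\Sigma_n^{-1}\Pi|_O$ under $h$ has a uniformly bounded density, which tends locally uniformly to $\pi(\theta_0)/|\det\nabla b_{\mathcal P}(\theta_0)|$. With (14), this gives $V_n\gtrsim\Sigma_n$.

By separation, there is $\delta>0$ such that $\|U_n\|\ge\delta/\sigma_{np}$ outside $O$. Since $\|U_n\|\ge\|h\|$, we have $V_n(r)\lesssim r^d\Sigma_n$ for $r<\delta/\sigma_{np}$. For larger $r$, part 3 of Assumption 5 gives $V_n(r)\le1\lesssim r^{\kappa_0}\Sigma_n$. Also $\kappa_0\ge d$, because $\Sigma_n\le\sigma_{np}^d$. Hence (6) holds, $V_n\asymp\Sigma_n$, and Theorem 3.1 applies.

The complement of $O$ is negligible by (11). On $O$, the function $g_{w_n}(\theta,U_n(\theta))$ converges, for each fixed $h$, to $g_w(\theta_0,Ah)$. It is bounded by $C(1+\|h\|)^{-\kappa}$, which is integrable since $\kappa>d$. Dominated convergence gives convergence in $L^1(dh)$, and also continuity of the limit in $w$. Normalisation completes the proof. ∎

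### 7.6 Proof of Lemma 7.1

Put $x=w_n-U_n(\theta)$, which is bounded, and define

$$Y_1=\|D_{n,1}^{-1}(Z_{n,(1)}-x_{(1)})\|/\epsilon_n,\qquad Y_2=D_{n,2}^{-1}Z_{n,(2)}/\epsilon_n.$$

Acceptance is the event $Y_1^2+\|Y_2-x_{(2)}\|^2\le1$. By monotonicity in $t$, the convergence (3) is uniform over $t\in[0,1]$. By (4), restricting to $\|Y_2\|\le\delta$ changes the probability of any subevent of $\{Y_1\le1\}$ by $o(L_n)$.

Let $\rho=\|U_{n,(2)}(\theta)\|$. For large $n$, on $\{\|Y_2\|\le\delta\}$, the quantity $\|Y_2-x_{(2)}\|$ is within $2\delta$ of $\rho$. Therefore, uniformly in $\theta$,

$$t_-^{k_0}\gamma_\theta(x_{(1)})-o(1)\le g_{n,w_n}(\theta)\le t_+^{k_0}\gamma_\theta(x_{(1)})+o(1),\qquad t_\pm=\big(1-(\rho\mp2\delta)_+^2\big)_+^{1/2}.$$

Since $k_0\ge1$, both $t_\pm^{k_0}$ tend to $(1-\rho^2)_+^{k_0/2}$ as $\delta\to0$, uniformly in $\rho$. ∎

### 7.7 Proof of Lemma 7.2

*(i)* Take $N=\Theta$. The ellipsoid in (3) has volume $t^{k_0}L_n$ and vanishing diameter, which proves (3). By (5), for every $m$,

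$$\mathbb E_\theta\big[(1+\|Z_n\|)^\kappa;\ \|D_{n,1}^{-1}(Z_{n,(1)}-m)\|\le\epsilon_n\big]\le CL_n.\tag{15}$$

On the event in (4), $\|Z_n\|\ge\delta v_{n,k_0+1}\epsilon_n\to\infty$. Thus (4) follows from (15) by Markov's inequality.

On the event defining $g_{n,w}(\theta)$, we have $\|U_n(\theta)\|\le\|Z_n\|+1+\|w\|$. Hence (15) gives the first bound in Assumption 3, with $R_n=0$. The second holds because (5) implies $\gamma_\theta(m)\le C(1+\|m\|)^{-\kappa}$, and $g_w$ vanishes for $\|u_{(2)}\|>1$.

*(ii)* Besides tightness and the rank condition, the cited assumptions provide $\delta,R>0$, a sequence $L_n'$, a continuous positive $\gamma$ and a $\Pi$-integrable $c_0$ with the following properties.

- For $t\in(0,1]$, we have $P_\theta(\|D_{n,1}^{-1}(Z_{n,(1)}-m)\|<t\epsilon_n)=L_n't^R(\gamma(m)+o(1))$, uniformly over $\|\theta-\theta_0\|<\delta$ and bounded $m$.
- For the same $\theta$ and $m$, we have $P_\theta(\|Z_{n,(2)}\|>s\mid Z_{n,(1)}=m)\lesssim s^{-\kappa}$ for $s$ above a threshold that is $o(v_{n,k_0+1}\epsilon_n)$.
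- For all $\theta$ and large $s$, we have $P_\theta(\|Z_{n,(2)}\|>s)\lesssim c_0(\theta)s^{-\kappa}$.
- The rates satisfy $v_{nk_0}^{\kappa-d}v_{n,k_0+1}^{-\kappa}=o(L_n'\epsilon_n^d)$.

Integrate the first property at $\theta_0$ against a continuous compactly supported $\phi$ with $0\le\phi\le1$. Fubini's theorem gives

$$L_n't^R\Big(\int\phi\gamma+o(1)\Big)=L_nt^{k_0}\big(\mathbb E_{\theta_0}\phi(Z_{n,(1)})+o(1)\big).$$

By tightness, the lower limit of the expectation can be made arbitrarily close to one. Comparing two values of $t$ gives $R=k_0$, and letting $\phi\uparrow1$ gives $L_n/L_n'\to\int\gamma\in(0,\infty)$. A sphere of radius at most $\epsilon_n$ is covered by $O(t^{1-k_0})$ open balls of radius $t\epsilon_n$, so letting $t\to0$ shows that it has probability $o(L_n)$. Thus (3) holds with $\gamma/\int\gamma$, on the closed ball $N$ of radius $\delta/2$ about $\theta_0$, after reducing $\delta$ if necessary. The second property gives (4).

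The rank condition and separation give $\epsilon_n\|U_{n,(2)}(\theta)\|\gtrsim\min(\|\theta-\theta_0\|,1)$. Hence $N$ has the required property and $V_n\asymp\epsilon_n^d$. Also $g_w(\theta,U_n(\theta))$ vanishes unless $U_n(\theta)$ is bounded, which gives the second bound in Assumption 3.

For the first bound, note that if $\|U_{n,(2)}\|\ge2(M+1)$, acceptance requires

$$\|Z_{n,(2)}\|\ge v_{n,k_0+1}\epsilon_n\|U_{n,(2)}\|/2.$$

When $\|\theta-\theta_0\|\le\delta/(2v_{nk_0})$, the vector $U_{n,(1)}$ is bounded, and the first two properties give $g_{n,w}\lesssim(1+\|U_n\|)^{-\kappa}$. Set $R_n=0$ there. Elsewhere, the third property gives

$$g_{n,w}(\theta)\le R_n(\theta):=CL_n^{-1}c_0(\theta)\big(v_{n,k_0+1}\min(\|\theta-\theta_0\|,1)\big)^{-\kappa}.$$

Finally, $\int R_n\,d\Pi\lesssim L_n^{-1}v_{n,k_0+1}^{-\kappa}v_{nk_0}^{\kappa-d}=o(\epsilon_n^d)$ by the fourth property. ∎

### 7.8 Proof of Lemma 7.3

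We use the following form of resolution of singularities (Hironaka, 1964; see Bierstone and Milman, 1997, and Watanabe, 2009, Chapter 2). A *unit* is a non-vanishing analytic function.

> Let $\Phi\not\equiv0$ be real analytic on a connected open neighbourhood of a compact set $\Theta\subset\mathbb R^d$. There are an open set $O\supset\Theta$, a real analytic $d$-manifold $\mathcal M$, and a proper analytic map $\varphi:\mathcal M\to O$ that is an isomorphism over $\{\Phi\ne0\}$. Each point of $\mathcal M$ is the origin of coordinates in which $\Phi\circ\varphi$ and $\det\nabla\varphi$ are each a monomial times a unit.

Take $\Phi$ to be the product of the affine functions defining $\Theta$, of the $\Delta_j$ with $j\in\mathcal J\setminus\{0\}$, and of $\|\Delta_0\|^2$ if $0\in\mathcal J$. By unique factorisation of analytic germs, each factor also pulls back to a monomial times a unit.

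In particular, $\|\Delta_0\circ\varphi\|^2=x^{2\beta_0}e(x)$ with $e$ a positive unit. The exponents are even because the function is non-negative. Each component of $\Delta_0\circ\varphi$ is analytic and $O(|x^{\beta_0}|)$, hence divisible by $x^{\beta_0}$. So $\Delta_0\circ\varphi=x^{\beta_0}\psi_0$ with $\|\psi_0\|^2=e$. If some $\beta_{0i}>0$, replace the coordinate $x_i$ by $x_ie(x)^{1/(2\beta_{0i})}$. This makes $\|\psi_0\|$ constant and preserves all the monomial forms.

Rescale the coordinates so that these forms hold on a neighbourhood of $[-1,1]^d$. Finitely many of the open cubes cover the compact set $\varphi^{-1}(\Theta)$. On each cube take the function $\prod_i(1-x_i^2)$, extended by zero. Dividing these functions by their sum gives a continuous partition of unity on $\varphi^{-1}(\Theta)$.

On each open orthant of a cube, the pullbacks of the functions defining $\Theta$ have constant sign. Each orthant is therefore mapped either into $\Theta$ or into its complement. Keep the orthants of the first kind and reflect them onto $[0,1]^d$.

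The set $\{\Phi=0\}$ and its preimage are null. The change of variables formula now gives the lemma, with $\chi$ the product of the partition function, $\pi\circ\varphi$, and the absolute value of the unit in the Jacobian. ∎

### 7.9 Proof of Lemma 7.4

By linear programming duality,

$$\Lambda_\iota(a)=\max\Big\{\sum_{j\in\mathcal J}a_jy_j:\ y\ge0,\ \sum_{j\in\mathcal J}y_j\beta_j\le c\Big\}.$$

The feasible set is a compact polytope with rational vertices, and it does not depend on $a$. Thus $\Lambda$ is continuous and has finitely many affine pieces. Each piece has the form $y_0a+\sum_{j\ge1}y_ja_j$ with rational $y\ge0$, where $y_j=0$ for $j\notin\mathcal J$. Put the breakpoints of $\Lambda$ in $\mathcal C$. Part 1 follows.

For a live chart and any subset $I'$ of its constraints, consider the real values of $a$ for which the system $\{\ell_i(t)=a_i,\ i\in I'\}$ has a solution. These values form the empty set, a single point, or all of $\mathbb R$. Add all the single points to $\mathcal C$, which remains finite.

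Let $a\notin\mathcal C$. The system indexed by $I$ is solvable at $a$, hence also at $a+1$. If $0\in I$, let $\xi$ be the solution at $a+1$ minus the solution at $a$. Otherwise let $\xi=0$. In both cases $\ell_i(\xi)=\mathbb 1_{\{i=0\}}$ for $i\in I$.

Take $t$ in the relative interior of $F$. For small $|s|$, the point $t+s\xi$ is feasible for (9) at $a+s$, because the constraints outside $I$ are strict at $t$. If $\Lambda_\iota(a)=\Lambda(a)$, it follows that

$$\Lambda(a+s)\le\Lambda(a)+s\,c\cdot\xi$$

for both signs of $s$. Since $\Lambda$ is differentiable at $a$, we conclude that $c\cdot\xi=\lambda$. ∎

### 7.10 Proof of Lemma 7.5

The space $\Omega$ is a disjoint union with one piece per chart. For a chart that is not live, the piece is $[0,1]^d$, with $\vartheta_n=\vartheta=\varphi$, $f_n=\chi x^{c-\mathbf 1}/K_n$, $f=0$ and $u=0$. Parts 2 and 3 hold there because $\|u_n\|\to\infty$ uniformly.

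*Construction and part 1.* For a live chart, the piece is $\operatorname{aff}F\times T^\perp$ with Lebesgue measure $dt\,d\zeta$. If $F$ is a point, $dt$ is the unit mass at that point. Extend $\chi$ by zero to a continuous function on $[0,\infty)^d$, and extend $\varphi$ and the $\psi_j$ by truncating each coordinate at one. Put

$$s_n=t\log n+\zeta+\tau_n\xi,\qquad x_n=(e^{-s_{n,1}},\dots,e^{-s_{n,d}}),\qquad\vartheta_n=\varphi(x_n).$$

The map $(t,\zeta)\mapsto s_n$ is a bijection onto $\mathbb R^d$ with Jacobian $(\log n)^{q_\iota}$. We have $x^{c-\mathbf 1}dx=e^{-c\cdot s}ds$, and $c\cdot t=\Lambda_\iota(a)$ on $\operatorname{aff}F$. Part 1 therefore holds with

$$f_n=k_n\,e^{-c\cdot\zeta}\chi(x_n),\qquad k_n=K_n^{-1}\,n^{-\Lambda_\iota(a)}(\log n)^{q_\iota}e^{-\tau_nc\cdot\xi}.$$

By Lemma 7.4 and $\tau_n=o(\log n)$, we have $k_n=1$ on dominant charts and $k_n\to0$ on the others.

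*Part 2.* Set $X_{n,-i}=x_{n,i}$ for $1\le i\le d$, and $X_{n,j}=x_n^{\beta_j}/\sigma_{nj}$ for $j\in\mathcal J$. Where $f_n>0$, block $j$ of $u_n$ is $X_{n,j}\psi_j(x_n)$. By the choice of $\xi$,

$$X_{n,i}=e^{-\ell_i(\zeta)}\quad(i\in I),\qquad X_{n,i}=n^{a_i-\ell_i(t)+o(1)}\quad(i\notin I).\tag{16}$$

Define $X_i=e^{-\ell_i(\zeta)}$ for $i\in I$ and $X_i=0$ otherwise, and let $x=(X_{-1},\dots,X_{-d})$. Let $u$ have blocks $X_j\psi_j(x)$ for $j\in\mathcal J$ and zero blocks elsewhere. Put

$$\vartheta=\varphi(x),\qquad f=\mathbb 1_{\{\iota\text{ dominant}\}}\,\mathbb 1_F(t)\,e^{-c\cdot\zeta}\chi(x).$$

If $t$ is in the relative interior of $F$, then $X_{n,i}\to X_i$ for all $i$ by (16). Hence $f_n\to f$, and $(\vartheta_n,u_n)\to(\vartheta,u)$ where $f>0$. If $t\notin F$, then some $X_{n,i}\to\infty$. In that case, for each large $n$, either $\chi(x_n)=0$ or $\|u_n\|>r$. The relative boundary of $F$ is null, so part 2 is proved.

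*Part 3.* Suppose that $\zeta\in T^\perp$ satisfies $c\cdot\zeta\le0$ and $\ell_i(\zeta)\ge0$ for all $i\in I$. For $t$ in the relative interior of $F$ and small $s>0$, the point $t+s\zeta$ is feasible for (9) and has no larger cost. It therefore lies in $F$, so $\zeta\in T$ and $\zeta=0$. By homogeneity and compactness of the unit sphere, there is $\delta>0$ such that

$$(c\cdot\zeta)_++\sum_{i\in I}(-\ell_i(\zeta))_+\ge\delta\|\zeta\|\qquad\text{for all }\zeta\in T^\perp.\tag{17}$$

Now suppose that $f_n>0$ and $\|u_n\|\le r$. Then all the $X_{n,i}$ are bounded by a constant depending on $r$. By (16), $\ell_i(\zeta)\ge-C_r$ for $i\in I$. Hence (17) gives $c\cdot\zeta\ge\delta\|\zeta\|-C_r'$.

Moreover $s_n\ge0$ and the entries of $c$ are at least one, so

$$\|s_n\|\le c\cdot s_n=\Lambda_\iota(a)\log n+c\cdot\zeta+\tau_nc\cdot\xi.$$

This gives $\|t\|\le C(1+\|\zeta\|)$. Consequently,

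$$f_n\mathbb 1_{\{\|u_n\|\le r\}}\le C_r''\,e^{-\delta\|\zeta\|}\,\mathbb 1_{\{\|t\|\le C(1+\|\zeta\|)\}},$$

and the right side is integrable.

*Part 4.* On a dominant chart, let $\zeta_0$ be the orthogonal projection of $M\mathbf 1$ on $T^\perp$. For $i\in I$, the form $\ell_i$ vanishes on $T$ and has non-negative integer coefficients, not all zero. So $\ell_i(\zeta_0)=M\ell_i(\mathbf 1)\ge M$. For large $M$ and $\zeta$ near $\zeta_0$, we get $x\in[0,1)^d$ and $\|u\|<1/2$. On the product of $F$ with this neighbourhood, $f$ is positive.

*Part 5.* If $\lambda>0$, every dominant chart has $c\cdot\xi\ne0$, hence $0\in I$. Since $\|\psi_0\|$ is constant, (16) gives

$$\|u_{n,(2)}\|=\|\psi_0\|\,e^{-\ell_0(\zeta)}=\|u_{(2)}\|$$

wherever $f_nf>0$. Finally, the definitions of $\Omega,f,\vartheta,u$ do not involve $\tau_n$. ∎

### 7.11 Proof of Lemma 7.6

On a live chart, $\|U_n(\varphi(x))\|\le r$ implies $x^{\beta_j}\le Cr\sigma_{nj}$ for all $j\in\mathcal J$. Each of these monomials has degree at least one. For a large constant $C'$, the dilation $x\mapsto x/(C'r)$ therefore maps this set into

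$$[0,1/2]^d\cap\{\|U_n\circ\varphi\|\le1/2\}.$$

The dilation multiplies the measure $x^{c-\mathbf 1}dx$ by $(C'r)^{-c\cdot\mathbf 1}$. The weight $\chi$ is bounded above on $[0,1]^d$ and bounded below on $[0,1/2]^d$. So the chart contributes at most $Cr^{c\cdot\mathbf 1}V_n$ to $V_n(r)$.

For the other charts, let $\delta$ be the minimum of $1$ and the ratios $a_j/a_{k_0+1}$ for $j\in\mathcal J\setminus\{0\}$. Since $\epsilon_n\ge n^{-a_{k_0+1}}$, we have $\sigma_{nj}\le\epsilon_n^\delta$ for all $j\in\mathcal J$. A chart that is not live thus contributes only if $r\gtrsim\epsilon_n^{-\delta}$. In that case, (8) bounds its contribution by

$$1\lesssim\epsilon_n^{-d}V_n\lesssim r^{d/\delta}V_n.$$

Hence (6) holds with $\kappa_0=\max\big(d/\delta,\ \max_\iota c\cdot\mathbf 1\big)$. ∎
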